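# Optimal Privacy Budgeting under Concentrated Geo-Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrusted analyst must answer $T$ queries about $n$ users. Each query concerns a new component of the users' data, and each user has one budget, under concentrated geo-privacy, for the whole series. Liang and Yi asked how such budgets are best spent. We determine the optimal budget per query as $T\to\infty$. It is an information cost of a *single* query: the maximum, over all distances $r$, of what a user reveals to someone who already knows their data to within $r$, divided by $r^2$. The characterization is tight up to an absolute constant in the plane and on planar road networks, and up to a factor polynomial in $d$ in $\mathbb R^d$. It covers correlated users, and both random and adversarial data. The upper bound uses a new privacy filter that charges a user only for how the questions vary near their actual data. As applications, we find the optimal budgets for near neighbor search and range counting. For the former, every protocol that adds up privacy parameters can need $\Omega(n^{1-2/d})$ times the optimal budget.

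## 1 Introduction

Geo-privacy [ABCP13] limits how well two inputs can be told apart in terms of the distance between them. Concentrated geo-privacy (CGP) [LY23] is the version based on Rényi divergences. Both suit the local model, where users release information about data such as locations to an analyst they do not trust.

Repeated use is the main difficulty. Suppose user $i$ holds $x_i=(x_i(1),\dots,x_i(T))$, the $t$-th query concerns the $t$-th components, and privacy is measured by the largest displacement of any component. An even split leaves only $B/T$ of a budget $B$ for each query. Liang and Yi [LY26] raised the following question.

*How should the users' budgets be spent to obtain the best utility over the whole series?*

They gave privacy filters, which let the analyst choose privacy parameters adaptively subject to a bound on their sum. They also gave elimination algorithms that save budget on three kinds of queries. This left open how much can be saved, and whether such filters can realize the best savings.

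We answer both questions for long series. Let $\Pi$ be an interactive protocol for one query, with no privacy requirement. For a partition $P$ of the data space, let $I_i(\Pi\mid P)$ be the information that user $i$ reveals to an observer who knows which cell they are in. Define

$$c_i(\Pi)=\sup_P\ \frac{I_i(\Pi\mid P)}{(\text{largest diameter of a cell of }P)^2}.$$

We show that the optimal budgets per query are given by these costs. The result has three parts.

1. **A filter with local charges** (Theorem 4.1). It is $B$-CGP on all inputs and against all analysts. It charges a user only for how the questions vary near their own data, and takes the maximum of the charges over distance scales.

2. **The budgeting theorem** (Theorem 5.1). Any protocol with budgets $Tb_i$ yields a one-query protocol with the same average loss and costs $c_i\le b_i$. Conversely, that loss is attained online, as $T\to\infty$, with budgets $O(\kappa^2Tb_i)$. Here $\kappa$ is the padding parameter of the metric space. For adversarial data, the answer is given by the worst distribution.

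3. **Optimal rates** (Theorems 6.1 and 6.2). For $n$ uniform users in dimension $d$, finding a user within distance $a$ of a point costs each user $\Theta(1/(na^2))$ per query. Protocols that add up privacy parameters need $\Omega(1/(na^d))$ if $d\ge3$, and lose a factor $\Omega(\log(1/a))$ if $d=2$.

The upper bound is the harder direction. Information is an average over typical data. CGP must hold for every pair of tuples, including atypical ones and those that differ very slightly in all $T$ components.

The lower bounds and the filter hold for every $T$. The matching upper bound is asymptotic, with $n$ and the query family fixed. Our constants are large, and we make no claim of computational efficiency. We do not know whether the dependence on $\kappa$ is necessary.

## 2 Related Work

Privacy filters were introduced in [RRUV16], developed for Rényi and individual accounting in [FZ21], and extended to geo-privacy with many users in [LY26]. The filters of [LY26] charge each mechanism its worst-case parameter.

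Several techniques pay less for predictable answers. They include the sparse vector technique [DNRRV09], its per-individual version [KMS21], target charging [CL23], and the predictive mechanism for trajectories [CPS14]. Liu et al. [LCC+26] combine target charging with individual filters under approximate Rényi privacy. Data-dependent accounting appears in [PSM+18], and smooth sensitivity for geo-privacy in [LY24]. These works give upper bounds for particular kinds of interaction. To our knowledge, the optimal CGP budget for a general interactive task has not been characterized before.

Our theorem is modeled on the equality of information and amortized communication [BR11]. That privacy limits information is known [MMP+10, BS16], and our lower bound combines this with a standard direct-sum embedding [BJKS04]. Under the discrete metric, $c_i$ is just user $i$'s share of the external information cost. The dependence on scale is specific to geo-privacy.

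The upper bound borrows four ideas:

- a noisy threshold on a distance to instability [DNRRV09, DL09];
- smoothing by random partitions, due to Lee and Naor [LN05];
- expressing information as a sum of squared biases of noisy bits, as in Braverman and Mao [BM15];
- Blackwell's approachability strategy [Bla56].

The separation in Theorem 6.1 resembles the multiparty gap between information and communication in [BO15].

## 3 Preliminaries

### 3.1 Definitions and Notation

Logarithms are natural, and $\mathrm{Ball}(z,r)$ is a closed ball. Tuples carry the metric $\mathrm{dist}_\infty(x,x')=\max_t\mathrm{dist}(x(t),x'(t))$.

**Definition 1** (CGP [LY23]). A mechanism $M$ is $\rho$-CGP if $D_\alpha(M(x)\|M(x'))\le\alpha\rho\,\mathrm{dist}(x,x')^2$ for all $x,x'$ and $\alpha>1$, where $D_\alpha$ is the Rényi divergence.

We use three standard facts [BS16, LY23]. A $\rho$-CGP mechanism has KL divergence at most $\rho\,\mathrm{dist}(x,x')^2$. CGP parameters add under adaptive composition. If two distributions have log-likelihood ratio bounded by $s$ in absolute value, then $D_\alpha\le\alpha s^2/2$.

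The KL divergence between Bernoulli distributions satisfies

$$\max\{2(p-s)^2,\ (\sqrt p-\sqrt s)^2\}\le \mathrm{kl}(p\|s)\le (p-s)^2\Big(\frac1s+\frac1{1-s}\Big).\tag{1}$$

The next two lemmas are proved in Appendix A.

**Lemma 3.1.** Suppose $D_\alpha(\nu\|\nu')$ and $D_\alpha(\nu'\|\nu)$ are at most $s+\alpha s^2$ for all $\alpha>1$. Then $D_\alpha(\nu\|\nu')\le20\alpha s^2$ for all $\alpha>1$.

**Lemma 3.2.** Let $u:C\to[0,1]$, and suppose $\sqrt u$ and $\sqrt{1-u}$ each vary by at most $\delta$ on $C$. Let $m$ be the midpoint of $[\inf u,\sup u]$ and $s$ any point of that interval. For $z\in C$ and $\gamma\in(0,1]$,
$$\mathrm{kl}\big(u(z)\,\|\,(1-\gamma)s+\gamma m\big)\le8\delta^2/\gamma.$$

### 3.2 Protocols

Each data component lies in a compact metric space $U$. A query has a public type $q$ from a finite set $\mathcal Q$. On data $z\in U^n$, an answer $o$ incurs a measurable loss $\ell(q,z,o)\in[0,1]$.

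As in communication complexity, protocols exchange finitely many bits. In a *one-query protocol*, the type $q$ and public coins $W$ select a finite binary tree. Each internal node $v$ belongs to a user $i$, who broadcasts $1$ with probability $u_v(z_i)$. Leaves carry answers. Protocols with private coins and memory have this form too: take $u_v$ to be the conditional probability of the next bit. The protocol is *smooth* if every $\sqrt{u_v}$ and $\sqrt{1-u_v}$ is Lipschitz. No bound is placed on the depth or on the Lipschitz constants.

An *online protocol* for $T$ queries has $T$ rounds. The tree in round $t$ depends on the public coins, the earlier bits and the first $t$ types. Its probabilities may depend on $x_i(1),\dots,x_i(t)$, and it produces the $t$-th answer. In an *offline protocol*, all types and components are available from the start.

A protocol has *budgets* $(B_1,\dots,B_n)$ if, for each $i$, the transcript is a $B_i$-CGP function of $x_i$ for every fixing of the public coins, the types and the other users' data.

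### 3.3 Padded Partitions

Partitions are finite and Borel. We write $P(z)$ for the cell containing $z$, and $\mathrm{mesh}(P)$ for the largest diameter of a cell.

**Definition 2.** For $\kappa\ge1$, the space $U$ is *$\kappa$-decomposable* if for every $r>0$ there is a finitely supported random partition $P$, of mesh at most $r$, with $\Pr[\mathrm{Ball}(z,r/\kappa)\subseteq P(z)]\ge1/2$ for all $z$.

The discrete metric has $\kappa=1$. Weighted planar graphs have $\kappa=O(1)$ [KPR93], and all $N$-point spaces have $\kappa=O(\log N)$ [Bar96]. Compact subsets of $\mathbb R^d$ and the torus $\mathbb R^d/\mathbb Z^d$ have $\kappa=O(d^{3/2})$. To see this, take $2d$ evenly spaced diagonal shifts of a grid. Each coordinate of $z$ is near a cell boundary in at most one shift.

## 4 A Privacy Filter with Local Charges

### 4.1 The Filter

This subsection concerns one user with tuple $x$. The components may lie in arbitrary, different metric spaces.

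A *question* is an index $l$ together with a continuous function $u(z,h)\in[1/4,3/4]$, where $z$ is a value of the $l$-th component and $h>0$ is a *height*. One should think of $u(\cdot,h)$ as a query blurred to resolution $h$. The user draws a secret height once and answers all questions at that height.

After questions $(l_1,u_1),\dots,(l_j,u_j)$, define for every tuple $y$
$$F_j(y,h)=\big(u_s(y(l_s),h)\big)_{s\le j}\in\mathbb R^j.$$
Write $(y,g)\preceq(y',g')$ if $\mathrm{dist}_\infty(y,y')\le g'-g$. This relation is transitive. Put $\varepsilon=\sqrt{B/180}$. Call $(x,h)$ *$j$-safe* if

$$\|F_j(y,g)-F_j(y',g')\|_2\le\varepsilon(g'-g)\quad\text{whenever }(x,h)\preceq(y,g)\preceq(y',g').$$

Let $R_j(x)=\inf\{h>0:(x,h)\text{ is }j\text{-safe}\}$, possibly infinite. Safety passes upward along $\preceq$, so

$$R_j(x')\le R_j(x)+\mathrm{dist}_\infty(x,x').\tag{2}$$

> **Algorithm 1** (budget $B$, at most $J$ questions, failure probability $\beta$)
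>
> 1. Set $h_0=\varepsilon^{-1}\log((J+1)/\beta)$.
> 2. Secretly draw independent exponential variables $N_0,\dots,N_J$ of rate $\varepsilon$, and set $H=h_0+N_0$.
> 3. On question $j$: if $R_j(x)+N_j\ge H$, output HALT and stop permanently. Otherwise output a fresh bit with mean $u_j(x(l_j),H)$.

Let $\sigma_u(z,h,\theta)$ be the Lipschitz constant of $u$ on $\mathrm{Ball}(z,\theta h)\times[h,2h]$, for the metric $\mathrm{dist}(y,y')+|g-g'|$.

**Theorem 4.1.**

1. Algorithm 1 is $B$-CGP against every adaptive analyst.
2. On the event $\max_jN_j<h_0$, which has probability at least $1-\beta$, we have $H<2h_0$, and the algorithm answers every question $j$ for which
$$\sup_{k\in\mathbb Z}\ \sum_{s\le j}\sigma_{u_s}(x(l_s),2^k,2)^2\le B/720.\tag{3}$$

*Proof.* (1) By convexity we may assume the analyst is deterministic. Fix $x,x'$ at distance $\delta$. We compare input $x$ at height $h$ with input $x'$ at height $h+\delta$.

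Given $H=h$, a transcript $\pi$ has probability $S_{x,h}(\pi)A_{x,h}(\pi)$. Here $A_{x,h}$ is the product of the probabilities of its bits. The term $S_{x,h}$ has a factor $1-e^{-\varepsilon(h-R_j(x))_+}$ for each answered question $j$, and one factor $e^{-\varepsilon(h-R_j(x))_+}$ if the user halts at question $j$.

By (2), passing from $(x,h)$ to $(x',h+\delta)$ increases each $(h-R_j)_+$ by an amount in $[0,2\delta]$. Hence $S_{x',h+\delta}\ge e^{-2\varepsilon\delta}S_{x,h}$. The density $f$ of $H$ satisfies $f(h+\delta)=e^{-\varepsilon\delta}f(h)$ for $h\ge h_0$. Writing $\nu_x$ for the law of the transcript, we obtain

$$\nu_{x'}\ge e^{-3\varepsilon\delta}\,\tilde\nu,\qquad \tilde\nu:=\int_{h_0}^\infty f(h)\,S_{x,h}A_{x',h+\delta}\,dh.\tag{4}$$

The product $S_{x,h}A_{x',h+\delta}$ is a probability distribution. It describes a user who halts according to $(x,h)$ and draws bits according to $(x',h+\delta)$.

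Fix $h$. Let $\Delta_j$ be the difference between the two means of bit $j$, and let $L_j$ be that bit's log-likelihood ratio. Set both to zero if question $j$ is not answered. The means lie in $[1/4,3/4]$, so $|L_j|\le4|\Delta_j|$, and the conditional divergence of order $\alpha$ is at most $8\alpha\Delta_j^2$. Therefore
$$\exp\Big((\alpha-1)\sum_{s\le j}L_s-8\alpha(\alpha-1)\sum_{s\le j}\Delta_s^2\Big)$$
is a supermartingale under $(x,h)$.

If $j$ is the last answered question, then $R_j(x)<h$, so $(x,h)$ is $j$-safe. Since $(x,h)\preceq(x',h+\delta)$, we get $\sum_s\Delta_s^2\le\varepsilon^2\delta^2$ on every path. Thus
$$D_\alpha(S_{x,h}A_{x,h}\,\|\,S_{x,h}A_{x',h+\delta})\le8\alpha\varepsilon^2\delta^2.$$
The function $(p,p')\mapsto p^\alpha p'^{1-\alpha}$ is jointly convex, so the same bound holds for $D_\alpha(\nu_x\|\tilde\nu)$. By (4),
$$D_\alpha(\nu_x\|\nu_{x'})\le3\varepsilon\delta+8\alpha\varepsilon^2\delta^2.$$
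This also holds with $x$ and $x'$ exchanged. Lemma 3.1 with $s=3\varepsilon\delta$ gives $D_\alpha(\nu_x\|\nu_{x'})\le180\alpha\varepsilon^2\delta^2=\alpha B\delta^2$.

(2) The probability estimate is a union bound. It suffices to show that (3) implies $R_j(x)=0$. Note that $B/720=(\varepsilon/2)^2$. Let $h>0$ and $(x,h)\preceq(y,g)\preceq(y',g')$.

First raise the height at $y$ from $g$ to $g'$. While the height is in $[2^k,2^{k+1}]$, every component of $y$ is within $g\le2^{k+1}$ of that of $x$. By (3), $F_j$ moves at speed at most $\varepsilon/2$.

Then move from $y$ to $y'$ at height $g'$. Both tuples are within $g'$ of $x$, so $F_j$ moves by at most $(\varepsilon/2)\,\mathrm{dist}_\infty(y,y')$. The total is at most $\varepsilon(g'-g)$, so $(x,h)$ is $j$-safe. ∎

### 4.2 Building Questions from Partitions

Let $U$ be compact and $\kappa$-decomposable. Set $r_k=6\kappa2^k$, and let $P_k$ be the random partition of Definition 2 at scale $r_k$. Fix $k_1$ with $r_{k_1}\ge\mathrm{diam}(U)$, and take $P_{k_1}=\{U\}$.

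**Lemma 4.2.** Let $k_0<k_1$ and $\phi:U\to\mathbb R$. Suppose we are given numbers $s(P,C)\in[1/4,3/4]$ for the cells $C$ of all possible values $P$ of $P_{k_0},\dots,P_{k_1}$. Define $e_k(z)\ge0$ by
$$e_k(z)^2=\mathbb E\big(s(P_k,P_k(z))-\phi(z)\big)^2.$$
There is a question $u$, with Lipschitz constant $O(2^{-k_0})$, such that:

1. $u(z,h)$ does not depend on $h$ for $h\le2^{k_0}$, and does not depend on $(z,h)$ for $h\ge2^{k_1}$;
2. $|u(z,2^{k_0})-\phi(z)|\le2e_{k_0}(z)$;
3. $\sigma_u(z,2^k,3)\le2^{1-k}(e_k(z)+e_{k+1}(z))$ for $k_0\le k<k_1$.

*Proof.* Fix $k$, and write $P=P_k$ and $a=3\cdot2^k$. Let
$$\psi_P(y)=\min\Big\{1,\Big(\frac{\mathrm{dist}(y,U\setminus P(y))}{a}-1\Big)_+\Big\},\qquad w_P(y)=\frac{\psi_P(y)}{\mathbb E\psi_P(y)}.$$
The distance in this formula is 1-Lipschitz in $y$, even across cells, so $\psi_P$ is $(1/a)$-Lipschitz. Padding gives $\mathbb E\psi_P\ge1/2$. Hence $w_P$ has mean $1$, is at most $2$, and is $(6/a)$-Lipschitz. Define $u^k(y)=\mathbb E[w_P(y)\,s(P,P(y))]$.

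If $\mathrm{dist}(y,z)\le a$ and $\psi_P(y)>0$, then $P(y)=P(z)$. So on $\mathrm{Ball}(z,a)$,
$$u^k(y)-\phi(z)=\mathbb E\big[w_P(y)\,\big(s(P,P(z))-\phi(z)\big)\big].$$
On this ball, $u^k$ is therefore within $2e_k(z)$ of $\phi(z)$ and is $2^{1-k}e_k(z)$-Lipschitz. The same calculation with the constant $1/2$ in place of $\phi$ shows that $u^k$ is globally $O(2^{-k})$-Lipschitz.

Set $u(\cdot,2^k)=u^k$, interpolate linearly in $h$, and keep $u$ constant in $h$ outside $[2^{k_0},2^{k_1}]$. On $\mathrm{Ball}(z,a)\times[2^k,2^{k+1}]$, the slope in $h$ is $2^{-k}|u^{k+1}-u^k|\le2^{1-k}(e_k(z)+e_{k+1}(z))$. The slope in $y$ obeys the same bound. ∎

## 5 The Budgeting Theorem

### 5.1 The Cost of a Query

Let $(Q,Z)$ have distribution $\mu$ on $\mathcal Q\times U^n$. Fix a one-query protocol $\Pi$, a user $i$ and a partition $P$. A *stand-in* for user $i$ is a strategy that knows only the user's cell. It assigns a probability $s_v(C)$ to each node $v$ of user $i$ and each cell $C$, and may depend on $W$ and $Q$.

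**Definition 3.** With the sum taken over the visited nodes of user $i$, and with $0/0=0$, let
$$I_i(\Pi\mid P)=\min_s\ \mathbb E\sum_v\mathrm{kl}\big(u_v(Z_i)\,\|\,s_v(P(Z_i))\big),\qquad c_i^\mu(\Pi)=\sup_P\frac{I_i(\Pi\mid P)}{\mathrm{mesh}(P)^2}.$$

By the chain rule, the expected sum equals the expected KL divergence between the true transcript and the transcript with the stand-in replacing user $i$. The minimum is attained when $s_v(C)$ is the conditional mean of $u_v(Z_i)$ given $W$, $Q$, the visit to $v$, and $Z_i\in C$.

Suppose the users are independent given $Q$. They then stay independent given any partial transcript, so the bits of other users carry no further information about $Z_i$. In that case, writing $M$ for the transcript,

$$I_i(\Pi\mid P)=I(Z_i;M\mid W,Q,P(Z_i)).\tag{5}$$

Let $\mathcal D$ be a nonempty, convex, weakly closed set of distributions on $\mathcal Q\times U^n$. A *$\mathcal D$-source* chooses a member of $\mathcal D$ before each round, based on the earlier types, data, messages and answers. It then draws that round's type and data from it. Three cases are of particular interest:

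- If $\mathcal D=\{\mu\}$, the rounds are independent samples from $\mu$.
- If $\mathcal D$ contains all distributions, the queries and data are adversarial.
- If $\mathcal D$ is defined by an upper bound on the density, the source may be any mobility model whose transition densities obey that bound.

The source matters only for utility. Privacy is always required on all inputs.

Let $\mathrm{OPT}_T(B)$ be the infimum, over online protocols with budget vector $B$, of the largest expected average loss under a $\mathcal D$-source. For $b\in(0,\infty)^n$, let
$$\mathcal L(b)=\sup_{\mu\in\mathcal D}\ \inf\big\{\mathrm{loss}_\mu(\Pi):\ \Pi\text{ smooth},\ c_i^\mu(\Pi)\le b_i\text{ for all }i\big\},$$
where $\mathrm{loss}_\mu$ denotes expected loss.

**Theorem 5.1.** Let $U$ be compact and $\kappa$-decomposable. Assume that $\ell$ is continuous in the data or that $\mathcal D$ is a singleton. With the absolute constant $C=2^{21}$, for every $b\in(0,\infty)^n$,
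$$\limsup_{T\to\infty}\ \mathrm{OPT}_T(C\kappa^2\,Tb)\ \le\ \mathcal L(b)\ \le\ \inf_{T\ge1}\ \mathrm{OPT}_T(Tb).$$
The protocols in the left inequality protect each user even if the analyst and all other users deviate. If $\mathcal D=\{\mu\}$ and the users are independent given $Q$, the right inequality also holds for offline protocols.

Thus, for independent users and rounds, seeing all future queries and data saves at most a factor $O(\kappa^2)$ of the budget in the limit.

### 5.2 The Lower Bound

Fix $\mu\in\mathcal D$ and an online protocol with budgets $Tb$. Run it on independent samples from $\mu$, and write $X_i$ for the tuple of user $i$.

Define a one-query protocol $\Pi$ as follows. Its public coins consist of the original coins, a uniform $t\in[T]$, and a sample of all types, data and messages before round $t$. It then runs round $t$ on the actual input. Its expected loss is the average loss of the original protocol.

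*Smoothness.* Fix the coins and types. Let $p_v(x)$ be the probability that the original protocol reaches node $v$ on data $x$. If $x,x'$ differ only in user $i$, the bound on $D_2$ gives
$$p_v(x')\ge p_v(x)^2e^{-2Tb_i\,\mathrm{diam}(U)^2}.$$
So $p_v$ is either identically zero, in which case we make $v$ a leaf, or bounded away from zero. By Pinsker's inequality it is Lipschitz. Each of $u_v$ and $1-u_v$ is a ratio of two such functions, so its square root is Lipschitz.

*Cost.* Fix $i$ and a partition $P$ of mesh $r$. Choose a representative in each cell, and let $\bar X_i$ be $X_i$ with every component replaced by its representative. Consider the stand-in that behaves in round $t$ as user $i$ would on $\bar X_i(1),\dots,\bar X_i(t)$. It needs only the public coins and $P(X_i(t))$.

Summing over $t$ and applying the chain rule, $T\cdot I_i(\Pi\mid P)$ is at most the expected KL divergence between the full transcripts on $(X_i,X_{-i})$ and on $(\bar X_i,X_{-i})$. Since $\mathrm{dist}_\infty(X_i,\bar X_i)\le r$, this is at most $Tb_ir^2$. Hence $c_i^\mu(\Pi)\le b_i$. As $\mu$ was arbitrary, the right inequality follows.

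*Offline protocols.* Now let the users be independent given $Q$. Choose $t$ and the other types publicly, let each user sample their other components privately, and run the whole protocol. The probabilities $p_v$ are replaced by averages, so smoothness follows as before.

Put $V_t=P(X_i(t))$, and condition throughout on the coins and all types. The components are independent, so
$$\sum_tI(X_i(t);M\mid V_t)\le I(X_i;M\mid V_1,\dots,V_T)\le Tb_ir^2.$$
For the last step, use the transcript law on $\bar X_i$ as the reference distribution, and average over the other users by convexity of KL. By (5), the cost is again at most $b_i$. ∎

### 5.3 From Protocols to Plans

A *plan* is a one-query protocol of bounded depth whose nodes carry questions $u_v$ from Lemma 4.2, with a common $k_0$. At node $v$, the owner sends a bit with mean $u_v(z_i,2^{k_0})$. The *charge* at scale $k\in\mathbb Z$ is
$$\chi_{v,k}(z)=\int_2^3\sigma_{u_v}\big(z,2^{\max(k,k_0)},\theta\big)^2\,d\theta.$$

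It is at least $\sigma_{u_v}(z,2^k,2)^2$, and it vanishes for $k\ge k_1$. It is also bounded and continuous in $z$, because $\sigma_u(z',h,\theta)\le\sigma_u(z,h,\theta+\mathrm{dist}(z,z')/h)$.

**Lemma 5.2.** Let $\Pi$ be smooth with $c_i^\mu(\Pi)\le b_i$ for all $i$, and let $\eta>0$. There is a plan whose expected loss under $\mu$ is less than $\mathrm{loss}_\mu(\Pi)+\eta$, and in which the expected total charge of user $i$ is at most $1440\kappa^2b_i$ at every scale.

*Proof.* Replace the tree by a leaf whenever its depth exceeds $L$ or its Lipschitz constants exceed $K$. This does not increase the costs. For large $L$ and $K$, it adds less than $\eta/3$ to the loss.

*Step 1: noisy bits.* Choose $\gamma\in(0,1)$ with $\gamma^2<\eta/3$ and $16\gamma LK^2\le\min_ib_i/2$. Define $\Pi'$ as follows. At each node of $\Pi$, the owner draws the bit secretly and broadcasts $N$ copies, each flipped independently with probability $1/4$. Everyone proceeds according to the majority. Take $N$ odd and so large that some majority is wrong with probability at most $\gamma^2$.

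Fix $i$ and a partition $P$ of mesh at most $r$, and let $s$ be the optimal stand-in for $\Pi$. Let $m_v(C)$ be the midpoint of the range of $u_v$ on $C$. Define a stand-in for $\Pi'$ that draws its secret bit with probability $(1-\gamma)s_v(C)+\gamma m_v(C)$ and then sends noisy copies in the same way.

Revealing the flips and the secret bits can only increase the divergence between the two transcripts. The flips have the same law in both executions and are independent of the data, so we condition on them.

- If no majority is wrong, the secret bits follow $\Pi$. By convexity of $\mathrm{kl}$ and Lemma 3.2 applied to the midpoint, the expected divergence is at most $I_i(\Pi\mid P)+8\gamma LK^2r^2$.
- Otherwise, Lemma 3.2 bounds the divergence by $8LK^2r^2/\gamma$.

The expected divergence is therefore at most $b_ir^2+16\gamma LK^2r^2\le\frac32b_ir^2$.

Let $\phi_v(z)$ and $s_v(P,C)$ now denote the probabilities of the next *broadcast* bit, at a node $v$ of $\Pi'$, for the user and for the stand-in. Both are obtained from the probability $p$ of the secret bit by the same map
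$$p\mapsto\frac14+\frac12\cdot\frac{\lambda p}{\lambda p+1-p},$$
where $\lambda\in[3^{-N},3^N]$ is the likelihood ratio of the copies already sent. This map is Lipschitz and takes values in $[1/4,3/4]$. Together with (1), this gives

$$\mathbb E\sum_v\big(\phi_v(Z_i)-s_v(P,P(Z_i))\big)^2\le\tfrac34b_ir^2,\qquad |\phi_v(z)-s_v(P,P(z))|\le K'r,\tag{6}$$

where $K'=3^NK$ does not depend on $P$ or $r$.

*Step 2: smoothing.* Apply Lemma 4.2 at every node of $\Pi'$, obtaining a plan and errors $e_{v,k}$. Averaging (6) over $P_k$ shows that, under $\Pi'$, the sum $r_k^{-2}\sum_ve_{v,k}(Z_i)^2$ has mean at most $\frac34b_i$. It is at most $LNK'^2$ on every path. Both bounds hold for all $k$.

The plan's bit probabilities differ from those of $\Pi'$ by at most $2K'r_{k_0}$. So the two transcript laws are within total variation distance $2LNK'r_{k_0}$. Take $k_0$ sufficiently negative. Then the loss increases by less than $\eta/3$, and under the plan
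$$\mathbb E\sum_ve_{v,k}(Z_i)^2\le b_ir_k^2\qquad\text{for all }i\text{ and all }k_0\le k\le k_1.$$
By Lemma 4.2(3), the expected charge at a scale $k_0\le k<k_1$ is at most
$$8\cdot4^{-k}\,b_i\,(r_k^2+r_{k+1}^2)=1440\kappa^2b_i.$$
Smaller scales have the same charge as $k_0$, and larger scales have none. ∎

### 5.4 Budgeting over the Series

We now prove the left inequality of Theorem 5.1. Fix $0<\eta<\min_ib_i$, and assume first that $\ell$ is continuous in the data.

*Finitely many plans.* By Lemma 5.2, each $\mu\in\mathcal D$ has a plan with expected loss below $\mathcal L(b)+2\eta$ and expected charges below $1500\kappa^2b_i$. A plan has only finitely many distinct charges. Its expected loss and charges, given the data, are continuous in the data. These strict inequalities therefore hold on a weak neighborhood of $\mu$. Since $\mathcal D$ is compact, finitely many plans suffice. Let $k_0$ be the smallest of their base scales.

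For a plan $\pi$ and an input $(q,z)$, let $g(\pi,q,z)$ be the vector with the following coordinates:

- the expected loss minus $\mathcal L(b)+2\eta$;
- for each $i$ and $k_0\le k<k_1$, the expected charge of user $i$ at scale $k$ minus $1500\kappa^2b_i$.

Every $\mu\in\mathcal D$ has a plan with $\mathbb E_\mu g\le0$ in all coordinates. Since $\mathcal D$ is convex, the minimax theorem gives, for each vector $w\ge0$, a distribution $p(w)$ over plans with

$$\big\langle w,\ \mathbb E_{\pi\sim p(w)}\mathbb E_\mu\,g\big\rangle\le0\qquad\text{for all }\mu\in\mathcal D.\tag{7}$$

*Private feedback.* The analyst cannot see $g$, but can estimate it cheaply. Take a fine finite net $A\subseteq U$ and a Lipschitz partition of unity $(\varphi_a)_{a\in A}$, with each $\varphi_a$ supported near $a$. After every round, user $i$ reports an element $Y_i\in A$. With probability $\tau$ it is drawn from $(\varphi_a(z_i))_a$, and otherwise it is uniform. Its log-probabilities are $O(\tau)$-Lipschitz, so for a small constant $\tau$ the report is $b_i$-CGP. Put
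$$\hat g=\sum_{a\in A^n}g(\pi,q,a)\prod_{i=1}^n\frac{\mathbf 1\{Y_i=a_i\}-(1-\tau)/|A|}{\tau}\ -\ \eta\mathbf 1.$$
This vector is bounded independently of $T$. The product has mean $\prod_i\varphi_{a_i}(z_i)$. By uniform continuity, a fine enough net gives
$$g-2\eta\mathbf 1\le\mathbb E[\hat g\mid\pi,q,z]\le g.$$

> **Algorithm 2.** Each user $i$ runs one copy of Algorithm 1, with budget $720\cdot1600\,\kappa^2Tb_i$, with $\beta=1/T$, and with $J$ equal to $T$ times the largest depth of a plan. In round $t$, the analyst does the following.
>
> 1. Set $w_t=\big(\sum_{s<t}\hat g_s\big)_+$ and draw a plan from $p(w_t)$.
> 2. Run the plan on component $t$, sending its questions through the users' filters. If a filter has halted, answer arbitrarily.
> 3. Collect the reports and compute $\hat g_t$.

*Privacy.* A user's reports do not depend on the interaction, so we may hand them all to the analyst in advance. We also regard the other users as part of the analyst. By Theorem 4.1 and composition, the total parameter is at most $Tb_i+720\cdot1600\,\kappa^2Tb_i\le C\kappa^2Tb_i$.

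*Utility.* Consider first the ideal execution, in which plans are run without filters. We have $\|w_{t+1}\|\le\|w_t+\hat g_t\|$, and (7) gives $\mathbb E\langle w_t,\hat g_t\rangle\le0$. Hence $\mathbb E\|w_{T+1}\|^2=O(T)$.

Let $G_t$ be defined like $g$, but with the realized loss and charges of round $t$. The vectors $G_t-\hat g_t$ are bounded and have conditional mean at most $2\eta\mathbf 1$. By Markov's and Azuma's inequalities, $\sum_tG_t\le3\eta T\mathbf 1$ with probability $1-o(1)$, uniformly over sources. On this event, the average loss is at most $\mathcal L(b)+5\eta$. Also, user $i$'s total charge is at most $1600\kappa^2Tb_i$ at every scale, so (3) holds throughout.

Finally, $h_0=O(\log T/\sqrt T)$, so $2h_0\le2^{k_0}$ for every user once $T$ is large. At such heights, the filter uses exactly the plan's probabilities. By Theorem 4.1(2), the real and ideal executions can be coupled to agree with probability $1-o(1)$. Letting $T\to\infty$ and then $\eta\to0$ proves the inequality.

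If $\mathcal D=\{\mu\}$, use one plan in every round and omit the reports. The law of large numbers then bounds $\sum_tG_t$, and continuity of $\ell$ is not needed. ∎

## 6 Applications

In this section, all components of all users are independent and uniform on the torus $\mathbb R^d/\mathbb Z^d$. Constants may depend on $d$. Fix a ball $\Gamma=\mathrm{Ball}(p,a)$, where $a$ is below a small constant, and write $|\cdot|$ for volume.

For a target loss $D$, the *optimal rate* is the infimum of the $b$ with $\limsup_T\mathrm{OPT}_T(Tb,\dots,Tb)\le D$. By Theorem 5.1, it suffices to bound the cost of one query. The lower bounds on the optimal rate also hold offline.

Both upper bounds use the following estimate. Suppose a user sends one bit with mean $u(Z_i)$, where $u$ vanishes outside $\Gamma$ and $\bar u:=\int u=\Theta(a^d)$. Let $P$ have mesh $r>a$. The cells meeting $\Gamma$ have total volume $m=O(r^d)$. A stand-in that uses $\bar u/m$ on those cells and $0$ elsewhere has expected divergence at most

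$$\bar u\log(em/\bar u)=O\big(a^d(1+\log(r/a))\big)=O(a^{d-2}r^2).\tag{8}$$

### 6.1 Near Neighbor Query

The analyst must name a user. The loss is $0$ if that user is in $\Gamma$, and $1$ otherwise.

Call an online protocol *parameter-additive* if each message is the output of an adaptively chosen mechanism with fresh randomness, and the CGP parameters of the mechanisms applied to any one user always sum to at most $B$. This is the CGP framework of [LY26]. Here we allow real-valued messages.

**Theorem 6.1.** Suppose $na^d$ exceeds a large constant. The optimal rate for loss $1/2$ is $\Theta(1/(na^2))$. In contrast, for every $T$, a parameter-additive protocol with average loss at most $2/3$ has
$$\frac BT=\Omega\Big(\frac{\log(1/a)}{na^2}\Big)\ \text{ if }d=2,\qquad \frac BT=\Omega\Big(\frac1{na^d}\Big)\ \text{ if }d\ge3.$$

At the nearest neighbor scale $a=\Theta(n^{-1/d})$, the gap is $\Omega(\log n)$ for $d=2$ and $\Omega(n^{1-2/d})$ for $d\ge3$.

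*Proof. Upper bound.* Let $u(z)=\frac12(1-\mathrm{dist}(z,p)/a)_+^2$. Both $\sqrt u$ and $\sqrt{1-u}$ are $(1/a)$-Lipschitz. Ask the users, in a public random order, for a bit with mean $u(Z_i)$. Stop at the first who sends $1$, and name that user. The loss is at most $(1-\bar u)^n\le1/2$.

User $i$ is asked with probability at most $1/(n\bar u)$, independently of $Z_i$. For mesh $r\le a$, only cells inside $\mathrm{Ball}(p,2a)$ contribute, and Lemma 3.2 bounds the information of the bit by $O(a^d\cdot r^2/a^2)$. For $r>a$, use (8). Hence $c_i=O(1/(na^2))$.

*Lower bound.* Let $\Pi$ succeed with probability at least $1/3$, and put $f_i(z)=\Pr[i\text{ is named}\mid Z_i=z]$. Then $\sum_i\int f_i=1$ and $\sum_i\int_\Gamma f_i\ge1/3$.

Take a partition $P$ of mesh $24a$ that has $\mathrm{Ball}(p,12a)$ as a cell. Let $\bar f_i$ be the average of $f_i$ on this cell, so that $\sum_i\int_\Gamma\bar f_i\le1/12$. By (5), data processing, (1), and the triangle inequality in $L^2$,
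$$\sum_iI_i(\Pi\mid P)\ge\sum_i\int_\Gamma\Big(\sqrt{f_i}-\sqrt{\bar f_i}\Big)^2\ge\Big(\sqrt{1/3}-\sqrt{1/12}\Big)^2=\frac1{12}.$$
So $\sum_ic_i=\Omega(1/a^2)$.

*Parameter-additive protocols.* Fix a round $t$. Let $s_t$ be its success probability, and define $f_i$ as above. Let $\rho_i(z)$ be the expected sum of the parameters applied to user $i$ in this round, given $X_i(t)=z$.

Changing $X_i(t)$ from $z$ to $z'$ does not affect earlier rounds. The chain rule and data processing therefore give
$$\mathrm{dist}(z,z')^2\rho_i(z)\ge\mathrm{kl}\big(f_i(z)\|f_i(z')\big)\ge\tfrac12f_i(z')-f_i(z),$$
where the last step uses (1). For $z\notin\Gamma$ and $z'\in\Gamma$, we have $\mathrm{dist}(z,z')\le2\,\mathrm{dist}(z,p)$. Average over $z'\in\Gamma$, sum over $i$, and integrate over $z\notin\Gamma$:
$$\sum_i\int\rho_i\ \ge\ \frac{s_t}{8|\Gamma|}\int_{z\notin\Gamma}\frac{dz}{\mathrm{dist}(z,p)^2}-\frac1{4a^2}.$$
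The integral on the right is $\Omega(\log(1/a))$ for $d=2$ and $\Omega(1)$ for $d\ge3$. Summed over $t$, the left side is at most $nB$, while $\sum_ts_t\ge T/3$. The bounds follow for small $a$. ∎

### 6.2 Range Counting

The analyst must estimate the number of users in $\Gamma$. The loss is the squared error, scaled by $n^{-2}$ to lie in $[0,1]$.

**Theorem 6.2.** Suppose $0<\Delta^2\le c\,na^d$ for a small constant $c$. The optimal rate for mean squared error $\Delta^2$ is $\Theta(na^{2d-2}/\Delta^2)$.

*Proof.* Put $w=\Delta^2/(na^{d-1})$, so that $w\le ca$. We must show that the rate is $\Theta(a^{d-1}/w)$.

*Upper bound.* Let $w'$ be a small constant multiple of $w$. Each user sends one bit with mean
$$u(z)=\sin^2\Big(\frac\pi2\min\Big\{1,\frac{(a-\mathrm{dist}(z,p))_+}{w'}\Big\}\Big).$$
Output the sum of the bits plus $n(|\Gamma|-\bar u)$, clipped to $[0,n]$. A bit differs from $\mathbf 1_\Gamma(Z_i)$ with probability $O(a^{d-1}w')$, so the mean squared error is at most $\Delta^2$.

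For mesh $r\le a$, the cells on which $u$ is not constant have total volume $O(a^{d-1}(w+r))$. On them, the divergence is $O(r^2/w^2)$ by Lemma 3.2. It is also at most $\log2$ if the stand-in uses $1/2$. The smaller of these gives information $O(a^{d-1}r^2/w)$. For $r>a$, use (8).

*Lower bound.* Let $\Pi$ have mean squared error at most $2\Delta^2$. The users are independent given $(W,M)$, so some user $i$ has
$$\mathbb E\,\mathrm{Var}(\mathbf 1_\Gamma(Z_i)\mid W,M)\le2\Delta^2/n.$$

For $r\le a$, pack disjoint balls of diameter $r$ centered on $\partial\Gamma$. Trim each one so that exactly half of its volume lies in $\Gamma$. Their union $S$ has volume $m=\Omega(a^{d-1}r)$. Choose $r=\Theta(w)$ so that $m\ge32\Delta^2/n$, and extend these sets to a partition $P$ of mesh at most $r$.

Let $\theta=\Pr[Z_i\in\Gamma\mid W,M,P(Z_i)]$. Further conditioning cannot increase the expected variance, so $\mathbb E[\theta(1-\theta)]\le m/16$. By (5) and (1),
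$$I_i(\Pi\mid P)\ge2\,\mathbb E\big[(\theta-\tfrac12)^2\,\mathbf 1_S(Z_i)\big]\ge2\Big(\frac m4-\frac m{16}\Big).$$
Hence $c_i=\Omega(m/r^2)=\Omega(a^{d-1}/w)$. ∎

## A Missing Proofs

### A.1 Proof of Lemma 3.1

Assume $s>0$. If $\alpha\ge1/(4s)$, then $s+\alpha s^2\le5\alpha s^2$. So suppose $1<\alpha<1/(4s)$, which forces $s<1/4$.

Put $\lambda=1/(2s)$ and $L=\log(d\nu/d\nu')$, and take expectations under $\nu'$. The hypotheses at orders $\lambda$ and $\lambda+1$ give
$$\mathbb Ee^{\lambda L}\le e^{\lambda(s+\lambda s^2)}=e^{3/4},\qquad \mathbb Ee^{-\lambda L}\le e^{\lambda(s+(\lambda+1)s^2)}\le e^{7/8}.$$

Let $\Phi(y)=e^{\alpha y}-1-\alpha(e^y-1)$. Then $\Phi(0)=0$ and $|\Phi'(y)|\le\alpha(\alpha-1)|y|e^{\alpha|y|}$. Also $y^2\le(64/e^2)s^2e^{|y|/(4s)}$. Therefore
$$\Phi(y)\le\tfrac12\alpha(\alpha-1)y^2e^{\alpha|y|}\le\frac{32}{e^2}\,\alpha(\alpha-1)s^2e^{\lambda|y|}.$$
Since $\mathbb Ee^L=1$,
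$$(\alpha-1)D_\alpha(\nu\|\nu')\le\mathbb Ee^{\alpha L}-1=\mathbb E\Phi(L)\le\frac{32}{e^2}\big(e^{3/4}+e^{7/8}\big)\alpha(\alpha-1)s^2\le20\alpha(\alpha-1)s^2.\qquad∎$$

### A.2 Proof of Lemma 3.2

The claim is trivial if $u$ is constant. Otherwise let $u_-=\inf u$ and $u_+=\sup u$. Then
$$(u_+-u_-)^2\le\delta^2\big(\sqrt{u_+}+\sqrt{u_-}\big)^2\le4\delta^2m.$$
The same argument for $1-u$ gives $(u_+-u_-)^2\le4\delta^2(1-m)$. The point $s'=(1-\gamma)s+\gamma m$ lies in $[u_-,u_+]$, with $s'\ge\gamma m$ and $1-s'\ge\gamma(1-m)$. The upper bound in (1) now gives $\mathrm{kl}(u(z)\|s')\le8\delta^2/\gamma$. ∎
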